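# On the Robustness of Random Features Models: A Short Proof by Sign Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dohmatob and Bietti (2022) computed the Dirichlet energy of a random features model fitted to a quadratic target, when width and dimension grow proportionally. Their proof linearizes two nonlinear kernel matrices in operator norm and then inverts the result. We give a short proof in which the quadratic part of the kernel is never linearized. We guess the output weights and check the normal equations row by row, where sign symmetry reduces each row to its average. The argument gives the whole theorem, with almost-sure convergence and an error rate, and yields the test error as a by-product.

## 1 Introduction

An accurate predictor can still react strongly to small changes in its input. One of the few settings where both accuracy and sensitivity can be computed is that of Ghorbani et al. (2019): a two-layer network learns a quadratic function of Gaussian data from infinitely many samples. Dohmatob and Bietti (2022), henceforth [DB], measured sensitivity in this setting by the mean squared gradient. Their main theorem (Section 5.3 of [DB]) gives its asymptotic value for random features with a general activation and anisotropic weights.

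In this paper, we reprove that theorem from three short lemmas, using no lemma of either paper.

**Main contributions.** The new step is to apply a symmetry estimate to *each row* of the quadratic part of the kernel. This replaces a spectral theorem on nonlinear random matrices by the concentration of a $\chi^2$ variable. The two proofs compare as follows.

| Step | Proof in [DB] | This paper |
|---|---|---|
| Feature and gradient kernels | Import a linearization, extend it to uncentered activations, apply it to $\sigma'$, simplify a Hadamard product | One Hermite series, truncated entrywise |
| Quadratic part | Theorem of El Karoui (2010) | Row averages, and Bessel's inequality for invertibility |
| Output weights | Two Sherman–Morrison expansions and imported resolvent lemmas | Substitute a guess |

We also strengthen convergence in probability to almost-sure convergence. When the limiting constants are replaced by finite traces, the error is at most $d^{-1/2+\delta}$ for any $\delta>0$. Section 5 treats the remaining, purely quadratic, training regimes by an exact identity, which corrects two formulas of [DB].

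## 2 Related work

The theorem is due to [DB], and we know of no other proof of it. The model and the test error formula are due to Ghorbani et al. (2019). Their Lemmas 4–6 use the symmetry of the Gaussian weights to evaluate particular resolvent forms, and our Lemma A.2 is modelled on them. We claim no novelty for rotation or random-sign arguments as such. In both papers these forms are evaluated after the kernel has been linearized, whereas here symmetry takes the place of that step.

El Karoui (2010) proved the linearization theorem for inner-product kernel matrices used in [DB]. Kaushik et al. (2025) give a more recent general approach to such approximations. Our proof needs no result of this kind. Hermite expansions of kernels are standard, and Lemma A.1 is close to Proposition 3.7 and Theorem 3.9 of Chouard (2023), which also retain the Hadamard square.

Lemma A.3 starts from the negative second moment identity (Tao and Vu, 2010). Leave-one-out distances were used for tensor products by Bhaskara et al. (2014). The usual bound loses a factor equal to the number of vectors, which we avoid by comparing the traces of the Gram matrix and its inverse.

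## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector of $\mathbb R^m$ is $\mathbf 1$, and $\operatorname{av}(b):=b^\top\mathbf 1/m$.

**Hermite coefficients.** Let $G\sim\mathcal N(0,1)$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. Put $\lambda_k(g):=\mathbb E[g(G)\mathrm{He}_k(G)]$.

**Asymptotics.** We use the standard notion of stochastic domination. We write $X=\tilde O(a)$ if, for all $\delta,p>0$,
$$\mathbb P(\|X\|>d^\delta a)\le d^{-p}\quad\text{for all large }d,$$
uniformly in any indices. The bound $a$ may be random, and outcomes where $X$ is undefined count as exceptional.

By a union bound, polynomially many such estimates hold simultaneously. By Borel–Cantelli, $X=\tilde O(d^{-1/2})$ implies $X\to0$ almost surely (a.s.).

### 3.2 Ground truth and network

The input is $x\sim\mathcal N(0,I_d)$, and the target is
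$$f_\star(x):=x^\top Bx-\operatorname{tr}B,$$
with $B\neq0$ deterministic and symmetric. The positive semidefiniteness assumed in [DB] is not needed for the main theorem.

A network of width $m$ is a function $\sum_{i=1}^m z_i\sigma(x^\top w_i)$, and $W$ is the $m\times d$ matrix with rows $w_i$. We work in the limit
$$m,d\to\infty,\qquad m/d\to\rho\in(0,\infty).\tag{1}$$

### 3.3 Metrics for test error and robustness

The Dirichlet energy is $\mathfrak S(f)^2:=\mathbb E_x\|\nabla f(x)\|^2$. Since $\mathbb E_xf_\star^2=2\|B\|_F^2$ and $\mathfrak S(f_\star)^2=4\|B\|_F^2$, the normalized metrics are
$$\varepsilon_{\rm test}(f):=\frac{\mathbb E_x(f-f_\star)^2}{2\|B\|_F^2},\qquad \varepsilon_{\rm rob}(f):=\frac{\mathfrak S(f)^2}{4\|B\|_F^2}.$$

## 4 Results for the random features (RF) model

Draw $w_1,\dots,w_m$ independently from $\mathcal N(0,\Gamma)$, and let $f_{\rm RF}$ minimize the test error over $z$. Define
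$$U_{ij}:=\mathbb E_x[\sigma(x^\top w_i)\sigma(x^\top w_j)],\qquad v_i:=\mathbb E_x[f_\star(x)\sigma(x^\top w_i)],$$
$$C_{ij}:=(w_i^\top w_j)\,\mathbb E_x[\sigma'(x^\top w_i)\sigma'(x^\top w_j)].$$
Expanding the squares shows that the optimal $z$ satisfies
$$Uz=v,\qquad \mathfrak S(f_{\rm RF})^2=z^\top Cz,\qquad \mathbb E_x(f_{\rm RF}-f_\star)^2=2\|B\|_F^2-v^\top z.\tag{2}$$

### 4.1 Assumptions and key quantities

**Condition 1.** (A) $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|=O(1/d)$. (B) The spectral distribution of $d\,\Gamma$ has a weak limit $\mathcal D$.

**Condition 2.** The activation is weakly differentiable, and $\mathbb E[\sigma(sG)^2+\sigma'(sG)^2]<\infty$ for some $s>1$.

**Condition 3.** With $\lambda_k:=\lambda_k(\sigma)$, we have $\lambda_0=0$ and $\lambda_2\ne0$.

Conditions 1 and 3 are those of [DB]. In place of Condition 2, [DB] state a pointwise growth bound on $\sigma$ and leave the integrability of $\sigma'$ implicit. Condition 2 excludes no case in which their matrices are defined. If its expectation is infinite for every $s>1$, then $U_{ii}+C_{ii}=\infty$ whenever $\|w_i\|>1$, which holds for about half of the neurons. Appendix C shows that the theorem itself fails without the requirement on $\sigma'$.

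Following [DB], set $\Theta:=WW^\top$ and
$$\bar\lambda:=\mathbb E\sigma(G)^2-\lambda_1^2,\qquad \bar\lambda':=\mathbb E\sigma'(G)^2-\lambda_1^2,\qquad \alpha:=\frac{\operatorname{tr}(B\Gamma)}{\|B\|_F\|\Gamma\|_F},$$
$$\kappa:=\tfrac12\lambda_2^2d\|\Gamma\|_F^2,\qquad \kappa':=\tfrac12\lambda_3^2d\|\Gamma\|_F^2,\qquad \tau:=\lambda_2\sqrt d\operatorname{tr}(B\Gamma),$$
$$A_0:=\bar\lambda I+\lambda_1^2\Theta,\qquad D_0:=\bar\lambda'I+(\lambda_1^2+\kappa'/d)\Theta.$$
Note that $\bar\lambda\ge\lambda_2^2/2>0$. Finally, put
$$\hat\psi_1:=\operatorname{tr}(A_0^{-1})/d,\qquad \hat\psi_2:=\operatorname{tr}(A_0^{-2}D_0)/d.$$
The constants $\psi_1,\psi_2$ are the deterministic a.s. limits of these traces under (1). Their existence is recalled in Appendix A.1.

### 4.2 Analysis of robustness in the RF regime

**Theorem 1** ([DB], with a.s. convergence and a rate). *Assume Conditions 1–3.*

*(A) In the limit (1), almost surely,*
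$$\varepsilon_{\rm rob}(f_{\rm RF})=\frac{\tau^2(2\kappa\psi_1^2+\psi_2)}{\|B\|_F^2(2\kappa\psi_1+2)^2}+o(1).$$
*With $\hat\psi_1,\hat\psi_2$ in place of $\psi_1,\psi_2$, the error is $\tilde O(d^{-1/2})$ and Condition 1(B) is not needed.*

*(B) If $\alpha\to\alpha_\infty$, then for each $\rho$ the inner limit below exists a.s. and is deterministic, and*
$$\lim_{\rho\to\infty}\ \lim_{\substack{m,d\to\infty\\ m/d\to\rho}}\varepsilon_{\rm rob}(f_{\rm RF})=\alpha_\infty^2\le1.$$
*The value is $1$ when $\Gamma\propto B$.*

The proof is in Appendix B.1. Its idea is that $z$ is nearly a multiple of $A_0^{-1}\mathbf 1$. The difference $U-A_0$ comes essentially from Hermite degrees $0$ and $2$, so it is unchanged by the sign flips $w_i\mapsto-w_i$. These flips randomize the signs of the off-diagonal entries of $A_0^{-1}$. Each row of $U-A_0$ therefore acts on $A_0^{-1}\mathbf 1$ only through its average, which is close to $\kappa/d$.

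**Tradeoff between approximation and robustness.** The same computation recovers Theorem 1 of Ghorbani et al. (2019).

**Corollary 2.** *Under Conditions 1–3, in the limit (1), almost surely,*
$$\varepsilon_{\rm test}(f_{\rm RF})=1-\frac{\tau^2\psi_1}{\|B\|_F^2(2\kappa\psi_1+2)}+o(1),$$
$$\varepsilon_{\rm test}(f_{\rm RF})+\varepsilon_{\rm rob}(f_{\rm RF})=1+\frac{\tau^2(\psi_2-2\psi_1)}{\|B\|_F^2(2\kappa\psi_1+2)^2}+o(1).$$

The last fraction vanishes as $\rho\to\infty$, which gives the tradeoff of [DB]. At finite $\rho$ it need not vanish. It does for $\sigma(t)=t^2-1$, where $\psi_1=\rho/2$ and $\psi_2=\rho$.

## 5 Fully-trained and neural tangent (NT) regimes

For quadratic models the tradeoff needs no asymptotics.

**Proposition 3.** *Let $\mathcal M$ be a set of symmetric matrices closed under positive scaling. If $f(x)=x^\top Mx+c$ minimizes the test error over $M\in\mathcal M$ and $c\in\mathbb R$, then*
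$$\varepsilon_{\rm rob}(f)=\|M\|_F^2/\|B\|_F^2=1-\varepsilon_{\rm test}(f).$$

**Fully-trained networks.** Take $B\succeq0$ and $\mathcal M=\{W^\top W:W\in\mathbb R^{m\times d}\}$. The minimizer is a best rank-$m$ approximation of $B$, which gives the formula in Section 4 of [DB].

**NT approximation.** Here $W$ is frozen and $\mathcal M=\{W^\top A+A^\top W:A\in\mathbb R^{m\times d}\}$. Take $\Gamma=I/d$, and put $r:=\min(\rho,1)$ and $\beta:=\operatorname{tr}(B)^2/(d\|B\|_F^2)$. Theorem 2 of Ghorbani et al. (2019) states that $\mathbb E\,\varepsilon_{\rm test}=(1-r)^2+\beta r(1-r)+o(1)$. Hence
$$\mathbb E\,\varepsilon_{\rm rob}=2r-r^2-\beta r(1-r)+o(1).$$
This exceeds the formula in Section 6.1 of [DB] by $\frac32r(1-r)(1-\beta)$. With $P$ the projection onto the row space of $W$, their calculation uses $M=(PB+BP)/2$, whereas the minimizer is $B-(I-P)B(I-P)$.

**Initialization term.** The function $\sum_i z_i(x^\top w_i)^2$ already belongs to the NT class, with $A=\operatorname{diag}(z)W/2$. Adding it changes neither the class nor the optimal function. The extra energy term in Section 6.2 of [DB] is thus absent for the exact minimizer.

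## 6 Concluding remarks

The RF robustness formula depends on how the kernel acts on a single vector. Sign symmetry determines that action from row averages, and a crude bound on $U^{-1}$ then locates the fitted weights. The proof uses $m=O(d)$ when summing entrywise errors, so much wider networks would need a further argument.

# Appendix

## A Technical proofs

By homogeneity, assume $\|B\|_F=1$. Write
$$\eta:=d^{-1/2},\qquad e:=\eta\mathbf 1,\qquad q_i:=\|w_i\|^2,\qquad u_i:=w_i/\|w_i\|,\qquad R_{ij}:=u_i^\top u_j.$$
Condition 1(A) gives $\|\Gamma\|_F^2\le\|\Gamma\|=O(\eta^2)$. Hence $\kappa$, $\kappa'$ and $\tau$ are bounded.

### A.1 Standard facts

**Hermite expansion** (O'Donnell, 2014, §11.2). For unit vectors $u,u'$ and $g,h\in L^2(\mathcal N(0,1))$,
$$\mathbb E_x[g(x^\top u)h(x^\top u')]=\sum_{k\ge0}\frac{\lambda_k(g)\lambda_k(h)}{k!}(u^\top u')^k.$$
If the weak derivative $g'$ is also square-integrable, integration by parts gives $\lambda_k(g')=\lambda_{k+1}(g)$.

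**Moments of quadratics** (Janson, 1997, Thm. 5.10; O'Donnell, 2014, Thm. 9.21). Let $X$ be a polynomial of degree at most two in independent Gaussians, or in independent uniform signs. Then $\|X\|_{L^p}\le c_p\|X\|_{L^2}$ for $p\geq 2$, with $c_p$ depending only on $p$. By Markov's inequality, $X=\tilde O(\|X\|_{L^2})$.

For symmetric $M$, we have $\operatorname{Var}(w_i^\top Mw_i)=2\|\Gamma^{1/2}M\Gamma^{1/2}\|_F^2\le2\|\Gamma\|^2\|M\|_F^2$. Therefore
$$w_i^\top Mw_i=\operatorname{tr}(M\Gamma)+\tilde O(\eta^2\|M\|_F)\quad\text{for }M\text{ independent of }w_i.\tag{3}$$
Taking $M=I$, and using $\mathbb E\Theta_{ij}^2=\|\Gamma\|_F^2$ for $i\ne j$, we get
$$q_i=1+\tilde O(\eta),\qquad \Theta_{ij},\,R_{ij}=\tilde O(\eta)\quad(i\ne j).\tag{4}$$

**Gaussian matrices.** Write $W=Z\Gamma^{1/2}$, with $Z$ standard Gaussian. The bound $\mathbb P(\|Z\|>\sqrt m+\sqrt d+t)\le2e^{-t^2/2}$ (Vershynin, 2012, Cor. 5.35) gives $\Theta=\tilde O(1)$.

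**Existence of $\psi_1,\psi_2$.** Under Condition 1 and (1), the Marchenko–Pastur theorem says that the spectral distribution of $Z\Gamma Z^\top$ converges weakly, a.s., to a deterministic law depending only on $\rho$ and $\mathcal D$ (Silverstein and Bai, 1995). The term $\kappa'/d$ contributes $\tilde O(1/d)$ to $\hat\psi_2$. Apart from it, each $\hat\psi_k$ is $m/d$ times the integral of a fixed bounded continuous function against that distribution, so it converges. This is our only use of that theorem.

### A.2 Entrywise expansion

Define a vector $\mu$ and a matrix $H$ with zero diagonal by
$$\mu_i:=\mathbb E_x\,\sigma(x^\top w_i),\qquad H_{ij}:=\tfrac12\lambda_2^2\,\Theta_{ij}^2\quad(i\ne j).$$
Let $h_i$ be the $i$th row of $H$.

**Lemma A.1.** *We have*
$$U=A_0+\mu\mu^\top+H+\tilde O(\eta),\qquad C=D_0+2H+\tilde O(\eta),\qquad v=\tau e+\tilde O(\eta).\tag{5}$$
*Moreover,*
$$\mu=\tilde O(1),\quad \operatorname{av}(\mu)=\tilde O(\eta^2),\qquad h_i=\tilde O(\eta),\quad \operatorname{av}(h_i)=\kappa\eta^2+\tilde O(\eta^3).\tag{6}$$

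*Proof.* Let $a_k(q)$ be the $k$th Hermite coefficient of $t\mapsto\sigma(\sqrt q\,t)$. Expanding these functions and their derivatives gives
$$U_{ij}=\sum_{k\ge0}\frac{a_k(q_i)a_k(q_j)}{k!}R_{ij}^k,\qquad C_{ij}=\sum_{k\ge0}k\,\frac{a_k(q_i)a_k(q_j)}{k!}R_{ij}^k.\tag{7}$$

The functions $a_k(q)$, $\mathbb E\sigma(\sqrt qG)^2$ and $\mathbb E\sigma'(\sqrt qG)^2$ are smooth near $q=1$. To see this, substitute $t=\sqrt qG$ and differentiate under the integral sign. Each $q$-derivative of the kernel is dominated by a multiple of the $\mathcal N(0,s^2)$ density, so Condition 2 applies. By (4), replacing $q_i$ by $1$ in any one of these functions costs $\tilde O(\eta)$.

*Step 1: the matrices.* For $i\ne j$, the terms of the first series in (7) are as follows.

- Degree $0$ is $\mu_i\mu_j$.
- Degree $1$ is $(L\Theta L)_{ij}$, where $L:=\operatorname{diag}(a_1(q_i)/\sqrt{q_i})=\lambda_1I+\tilde O(\eta)$.
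- Degree $2$ is $H_{ij}+\tilde O(\eta^3)$.
- By Cauchy–Schwarz, the rest has absolute value at most $|R_{ij}|^3\sqrt{U_{ii}U_{jj}}=\tilde O(\eta^3)$.

The second series has the same first three terms with weights $0,1,2$. Its remainder is at most $|R_{ij}|^3\sqrt{C_{ii}C_{jj}}=\tilde O(\eta^3)$. On the diagonal,
$$U_{ii}=\bar\lambda+\lambda_1^2+\tilde O(\eta),\qquad C_{ii}=\bar\lambda'+\lambda_1^2+\tilde O(\eta),\qquad \mu_i=a_0(q_i)=\tilde O(\eta).$$
Thus both
$$U-(\bar\lambda I+L\Theta L+\mu\mu^\top+H)\qquad\text{and}\qquad C-(\bar\lambda'I+L\Theta L+2H)$$
have diagonal entries $\tilde O(\eta)$ and off-diagonal entries $\tilde O(\eta^3)$. The norm of a symmetric matrix is at most its largest absolute row sum, so both are $\tilde O(\eta)$. Since $L\Theta L=\lambda_1^2\Theta+\tilde O(\eta)$ and $\kappa'\Theta/d=\tilde O(\eta^2)$, the claims on $U$ and $C$ follow.

*Step 2: the vector $v$.* We have $\mathbb E_x[f_\star(x)\mid x^\top u_i=t]=(u_i^\top Bu_i)(t^2-1)$. By (3) and $\operatorname{tr}(B\Gamma)=O(\eta)$,
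$$v_i=\frac{a_2(q_i)}{q_i}\,w_i^\top Bw_i=\tau\eta+\tilde O(\eta^2).$$

*Step 3: the averages.* The norm bounds in (6) follow from $\mu_i=\tilde O(\eta)$ and $H_{ij}=\tilde O(\eta^2)$.

Since $a_0(1)=0$, Taylor's formula gives $\mu_i=a_0'(1)(q_i-1)+\tilde O(\eta^2)$. The centered quadratic $\sum_i(q_i-1)$ has variance $2m\|\Gamma\|_F^2=O(1)$. Hence $\operatorname{av}(\mu)=\tilde O(\eta^2)$.

Given $w_i$, the sum $\sum_{j\ne i}\Theta_{ij}^2$ is $w_i^\top\Gamma w_i$ times a $\chi^2_{m-1}$ variable. The first factor is $\|\Gamma\|_F^2+\tilde O(\eta^3)$ by (3), and the second is $m(1+\tilde O(\eta))$. This gives the claim on $\operatorname{av}(h_i)$. ∎

### A.3 Sign symmetry

Call a measurable function $b=b(W)\in\mathbb R^m$ *even* if it is unchanged when any row of $W$ changes sign. The vectors $\mathbf 1$, $\mu$ and $h_1,\dots,h_m$ are all even.

**Lemma A.2.** *Let $F$ be $A_0^{-1}$ or $A_0^{-2}D_0$. For every even $b$, with constants independent of $b$,*
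$$b^\top F\mathbf 1=\operatorname{av}(b)\operatorname{tr}F+\tilde O(\|b\|).$$

*Proof.* Note that $F=\tilde O(1)$. For orthogonal $Q$, the map $W\mapsto QW$ preserves the law of $W$ and sends $F$ to $QFQ^\top$. Write
$$b^\top F\mathbf 1=\sum_ib_iF_{ii}+T(b),\qquad T(b):=\sum_{i\ne j}b_iF_{ij}.$$

First take $Q=\operatorname{diag}(\xi_i)$, with independent uniform signs $\xi_i$. This fixes $b$ and $\|F\|$, and turns $T(b)$ into $\sum_{i\ne j}\xi_i\xi_jb_iF_{ij}$. Given $W$, this quadratic in the signs has second moment
$$\sum_{i<j}(b_i+b_j)^2F_{ij}^2\le2\sum_ib_i^2\sum_jF_{ij}^2\le2\|b\|^2\|F\|^2.$$
Hence $T(b)=\tilde O(\|b\|)$.

Next take a fixed $Q$ with $i$th row $\mathbf 1^\top/\sqrt m$. This shows that $F_{ii}-\operatorname{tr}F/m$ has the same law as
$$(\mathbf 1^\top F\mathbf 1-\operatorname{tr}F)/m=T(\mathbf 1)/m=\tilde O(\eta).$$
By Cauchy–Schwarz, $\sum_ib_iF_{ii}=\operatorname{av}(b)\operatorname{tr}F+\tilde O(\|b\|)$. ∎

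### A.4 Invertibility

**Lemma A.3.** $U^{-1}=\tilde O(1)$.

*Proof.* Let $K:=(R_{ij}^2)_{i,j}$. Each degree in (7) contributes a Gram matrix, so $U\succeq\frac12\Lambda K\Lambda$, where $\Lambda:=\operatorname{diag}(a_2(q_i))=\lambda_2I+\tilde O(\eta)$. As $\lambda_2\neq0$, it suffices to bound $K^{-1}$.

The matrix $K$ is the Gram matrix of the unit vectors $u_iu_i^\top$ for the Frobenius inner product. Let $p_i$ be the squared norm of the projection of $u_iu_i^\top$ onto the span of the others. Gram–Schmidt gives an orthonormal basis $(M_\ell)$ of that span, independent of $w_i$ and with fewer than $m$ elements. By (3) and Bessel's inequality,
$$q_i^2p_i=\sum_\ell(w_i^\top M_\ell w_i)^2\le2\|\Gamma\|_F^2+\tilde O(m\eta^4)=\tilde O(\eta^2).$$
Outside an exceptional event, all $p_i<1/2$. Then $K$ is invertible, and $(K^{-1})_{ii}=1/(1-p_i)$ by the Schur complement formula. Summing over the eigenvalues $\nu$ of $K$ and using $\operatorname{tr}K=m$,
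$$\sum_\nu\Big(\nu+\frac1\nu-2\Big)=\operatorname{tr}K^{-1}-m=\sum_i\frac{p_i}{1-p_i}=\tilde O(1).$$
Every summand on the left is nonnegative, so every $1/\nu$ is $\tilde O(1)$. ∎

## B Proofs of main results

### B.1 Proof of Theorem 1: robustness of the RF model

*Part (A).* Let $y:=A_0^{-1}e$, which has bounded norm. For even $b$, Lemma A.2 reads
$$b^\top y=\eta^{-1}\hat\psi_1\operatorname{av}(b)+\tilde O(\eta\|b\|).$$
Take $b=e$, $b=\mu$ and $b=h_i$, and use (6):
$$e^\top y=\hat\psi_1+\tilde O(\eta),\qquad \mu^\top y=\tilde O(\eta),\qquad h_i^\top y=\kappa\hat\psi_1\eta+\tilde O(\eta^2).$$
The last estimate holds for every row, so $Hy=\kappa\hat\psi_1e+\tilde O(\eta)$. By (5),
$$Uy=(1+\kappa\hat\psi_1)\,e+\tilde O(\eta).$$
Put $c:=\tau/(1+\kappa\hat\psi_1)$, which is bounded. Then $U(z-cy)=v-cUy=\tilde O(\eta)$, and Lemma A.3 gives
$$z=cy+\tilde O(\eta).\tag{8}$$

Since $\|H\|\le\|H\|_F=\tilde O(1)$, we have $C=\tilde O(1)$. As $A_0$ and $D_0$ commute, Lemma A.2 also gives $y^\top D_0y=e^\top A_0^{-2}D_0e=\hat\psi_2+\tilde O(\eta)$. Therefore
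$$z^\top Cz=c^2\big(y^\top D_0y+2y^\top Hy\big)+\tilde O(\eta)=\frac{\tau^2(\hat\psi_2+2\kappa\hat\psi_1^2)}{(1+\kappa\hat\psi_1)^2}+\tilde O(\eta).$$
Dividing by $\mathfrak S(f_\star)^2=4$ proves the quantitative statement. The limiting statement follows because $\hat\psi_k\to\psi_k$ a.s. and $\tau,\kappa$ are bounded.

*Part (B).* We have $\tau^2=2\kappa\alpha^2$. The eigenvalues of $d\,\Gamma$ are bounded and have mean one, so
$$\kappa\to\kappa_\infty:=\tfrac12\lambda_2^2\int t^2\,\mathcal D(dt)\ge\tfrac12\lambda_2^2>0.$$
By (A), the inner limit is a.s.
$$\alpha_\infty^2\,\frac{(\kappa_\infty\psi_1)^2+\kappa_\infty\psi_2/2}{(1+\kappa_\infty\psi_1)^2}.$$
Since $\operatorname{rank}\Theta\le d$, we have $\psi_1\ge(\rho-1)/\bar\lambda$, which diverges with $\rho$. Since $0\preceq\bar\lambda'I+\lambda_1^2\Theta\preceq(1+\bar\lambda'/\bar\lambda)A_0$, we have $0\le\psi_2\le(1+\bar\lambda'/\bar\lambda)\psi_1$. The fraction therefore tends to $1$. Finally, $\alpha^2\le1$ by Cauchy–Schwarz, with equality when $\Gamma\propto B$. ∎

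### B.2 Proof of Corollary 2: test error

By (5) and (8), $v^\top z=\tau^2\hat\psi_1/(1+\kappa\hat\psi_1)+\tilde O(\eta)$. Substituting in (2) gives the first formula. Adding Theorem 1(A) gives the second. ∎

### B.3 Proof of Proposition 3: quadratic models

We have $\mathfrak S(f)^2=4\|M\|_F^2$ and
$$\mathbb E_x(f-f_\star)^2=2\|M-B\|_F^2+(c+\operatorname{tr}M)^2.$$
At a minimizer, $c=-\operatorname{tr}M$, and $t\mapsto\|tM-B\|_F^2$ is stationary at $t=1$. Thus $M$ is orthogonal to $B-M$, and $\|M\|_F^2+\|B-M\|_F^2=\|B\|_F^2$. ∎

## C Justification of Condition 2

This appendix is not used in the proofs above. Keep Conditions 1 and 3, and let $\sigma$ be weakly differentiable, with $\mathbb E\sigma(sG)^2<\infty$ for some $s>1$ and $\mathbb E\sigma'(G)^2<\infty$. The formula in Theorem 1(A) is then finite. Suppose that $\mathbb E\sigma'(rG)^2=\infty$ for all $r>1$, and that $|\alpha|$ is bounded away from zero. We show that $\mathfrak S(f_{\rm RF})=\infty$ with probability tending to one.

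The proof of (8) does not involve $\sigma'$, so (8) still holds. The vector $b_i:=1_{\{q_i>1\}}$ is even. Since $\|\Gamma\|/\|\Gamma\|_F\to0$, the central limit theorem gives $\mathbb P(q_i>1)\to1/2$, and so $\operatorname{av}(b)\to1/2$ in probability. By (8) and Lemma A.2,
$$\eta\,b^\top z=c\,\hat\psi_1\operatorname{av}(b)+\tilde O(\eta),$$
which stays away from zero. With probability tending to one, some $i$ therefore has $q_i>1$ and $z_i\ne0$.

By (4) and row sums, with probability tending to one, $(R_{jl}^k)_{j,l}\succeq I/2$ for all $k\ge3$. The Dirichlet energy, finite or not, equals $\sum_k k\|f_k\|_{L^2}^2$, where $f_k$ is the Hermite component of degree $k$. Hence
$$\mathfrak S(f_{\rm RF})^2\ge\frac{z_i^2}{2}\sum_{k\ge3}k\,\frac{a_k(q_i)^2}{k!}=\infty,$$
because the full series equals $q_i\,\mathbb E\sigma'(\sqrt{q_i}G)^2$. ∎
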